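# Lifetime Inference Privacy in Linear Multitask Networks without Shared Secrets or Asymptotic Loss of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study inference privacy in networks whose agents estimate linearly related tasks by exchanging noisy estimates. Wang, Tay, Wei and Wang found a noise power that protects a task from a linear estimator that sees one message, at the price of a larger estimation error. We propose a strategy in which every agent draws a discrete noise vector once, on its own, and its neighbors cancel the effect of this noise on the constraints by rounding. The strategy protects the tasks against arbitrary estimators that use all messages ever sent and the data of any coalition. It attains every mean-square privacy level below the one obtained without communication. After a finite warm-up, it coincides with the non-private recursion with probability arbitrarily close to one. For Gaussian tasks we find the exact threshold on the noise covariances. For Gaussian data, a least-squares version attains the centralized Cramér–Rao bound. In contrast, any strategy without shared secrets whose messages have finite mutual information with the tasks gains nothing from cooperation asymptotically.

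**Index Terms**—Distributed estimation, multitask networks, inference privacy, discrete noise, Cramér–Rao bound.

## I. Introduction

The agents of a multitask network estimate different parameters, called tasks, that are tied together by known relations. In electrical and flow networks the relations are linear, and an agent can reduce its error by projecting its neighborhood's estimates onto the constraints [2]. The exchanged estimates also disclose the tasks, which the agents may wish to keep to themselves.

Wang, Tay, Wei and Wang [1] addressed this conflict with the adapt-then-project algorithm ATP($\delta$), which adds fresh white noise to every message. Their main result [1, Theorem 1] states that a noise power

$$\sigma_{n,k}^2(i)\ge \frac{\operatorname{Tr}\big(U_{kk}^{\mathsf T}(i)U_{kk}(i)\big)}{\operatorname{Tr}(W_{kk})-\delta_k} \tag{1}$$

forces a mean-square error of at least $\delta_k$ on the best affine estimate of task $k$ from the single message sent at time $i$. Here $W_{kk}$ is the covariance of the task, and $U_{kk}(i)$ is its cross-covariance with the message, which tends to $W_{kk}$. The condition is only sufficient, and the noise raises the network mean-square deviation (MSD). The guarantee also excludes side information and memory. In fact, averaging the messages over time reveals the task exactly (Theorem 2(c)).

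Related work, mostly on the privacy of data, seeks noise that cancels. Noise that sums to zero over time permits exact consensus, but exposes an agent whose incoming and outgoing messages are all observed [3]. Exact averaging is incompatible with differential privacy [4]. Graph-homomorphic perturbations reduce the loss of accuracy without removing it [5]. Further cancellation is obtained from pairwise keys or shared seeds [6]–[8], and the fixed masks of [9] cost no accuracy but are set up over encrypted links. For a single source, [10] protects a static state by reusing one random vector over time, and [11] bounds the estimation error forced by a constraint on pointwise maximal leakage.

Our aim is to remove the trade-off in [1] while keeping its communication model, in which estimates are broadcast in the clear and each agent generates its noise independently. We prove the following.

1. Privacy can be guaranteed over an infinite horizon, against all estimators and all coalitions at once, at any level below the no-communication ceiling (Theorem 1 and Corollary 1).
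2. For Gaussian tasks, the sufficient condition (1) is replaced by a condition that is also necessary, apart from its boundary (Theorem 2). Strictly less noise than the steady-state value of (1) protects a task against its agent's entire message history.
3. The steady-state MSD equals that of the non-private algorithm, and a variant is asymptotically as accurate as a fusion center (Theorem 3).
4. Without shared secrets, the guarantee cannot be upgraded to finite mutual information unless the whole asymptotic gain from cooperation is given up (Theorem 4).

Several ingredients come from elsewhere. Correlated observations are a classical substitute for a key [12]. Disclosing a value modulo a lattice underlies coding with side information [13] and lattice key generation [14], and Proposition 1 uses a flatness estimate of the kind found in [14]. Our nearly shift-invariant sets of integer combinations are Følner sets, similar to those used in real interference alignment [15]. The least-squares variant uses the increments of dynamic consensus [16], and the converse uses the Hellinger inequality for protocols from [17]. What we add is the noise construction for arbitrary real constraints and the resulting theorems.

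Section II states the model, and Section III describes the strategy. Section IV designs the noise. Section V analyzes accuracy and proves the converse. Section VI gives an example, and Section VII concludes. The longer proofs are in the supplementary material.

*Notations:* For a stacked vector or matrix, $x_k$ is the block or block row of agent $k$, and $[X]_{k,k}$ is a diagonal block. For a set of agents $\mathcal C$, the matrix $I_{\mathcal C}$ selects the corresponding blocks, and $x_{\mathcal C}=I_{\mathcal C}x$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{mmse}(X\mid Y)=\mathbb E\|X-\mathbb E[X\mid Y]\|^2$. The total variation distance $d_{\rm TV}$ takes values in $[0,1]$. The point of the grid $\Delta\mathbb Z^d$ nearest to $x$ is $[x]_\Delta$, and $\dagger$ denotes the pseudoinverse. The positive constants $C,c$ may change from line to line.

## II. Linear Multitask Networks

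There are $N$ agents. At each time $i\ge1$, agent $k$ observes a regressor $u_k(i)\in\mathbb R^{M_k}$ and the scalar

$$d_k(i)=u_k^{\mathsf T}(i)w_k^o+v_k(i).$$

The task vector $w^o=\operatorname{col}\{w_k^o\}\in\mathbb R^M$ is drawn once and stays fixed. It satisfies

$$\mathcal Dw^o+b=0, \tag{2}$$

where $\mathcal D$ is a real matrix with rows $a_q^{\mathsf T}$. Agent $k$ *takes part* in row $q$ if the $k$th block of $a_q$ is nonzero. As in [1], [2], agents that take part in a common row are neighbors. Let $\mathcal D_k$ and $b^{(k)}$ consist of the rows of $\mathcal D$ and $b$ in which agent $k$ takes part.

**Assumption 1.** (Data) The variables $u_k(i)$ and $v_k(i)$ have zero mean, are mutually independent and independent of $w^o$, and have laws that do not depend on $i$. Moreover, $R_{u,k}=\mathbb Eu_k(i)u_k^{\mathsf T}(i)\succ0$, $\mathbb E\|u_k(i)\|^4<\infty$, and $v_k(i)$ has variance $\sigma_{v,k}^2\in(0,\infty)$.

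We write $(u,v)$ for the collection of all these variables, and speak of *Gaussian data* when they are Gaussian.

**Assumption 2.** (Tasks) The vector $w^o$ has a finite covariance $\mathcal W$, with diagonal blocks $W_{kk}$. It has a density on the affine space $\mathbb Ew^o+V$, where $V=\operatorname{range}(\mathcal W)$.

By (2), $V\subseteq\ker\mathcal D$. Every Gaussian prior satisfies Assumption 2.

An adversary is specified by a set $\mathcal A$ of tapped agents and a coalition $\mathcal C$, whose members follow the protocol. Its information $\Phi_{\mathcal A,\mathcal C}$ consists of every message ever sent by the agents in $\mathcal A$, together with the tasks, data and private random variables of the agents in $\mathcal C$. It also knows the model and all design parameters. We impose the *lifetime* privacy constraints

$$\operatorname{mmse}(w_k^o\mid\Phi_{\mathcal A,\mathcal C})\ge\delta_{k,\mathcal A,\mathcal C}\qquad\text{for all }k,\mathcal A,\mathcal C. \tag{3}$$

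A zero threshold imposes no constraint. For every strategy,

$$\operatorname{mmse}(w_k^o\mid\Phi_{\mathcal A,\mathcal C})\le\operatorname{mmse}(w_k^o\mid w_{\mathcal C}^o). \tag{4}$$

This ceiling is the privacy level of a network that never communicates, since a coalition eventually learns its own tasks from its own data.

*Remark 1:* The constraint in [1] corresponds to $\mathcal A=\{k\}$ and $\mathcal C=\emptyset$, with the adversary limited to one message. The proof of (1) also limits it to affine estimators.

## III. Privacy-Preserving Distributed Projection with Rounding

A projection step uses the neighbors' estimates only through the constraint residuals. To cancel a fixed noise vector $n$, the agents therefore need only the numbers $a_q^{\mathsf T}n$, and not $n$ itself. If these numbers lie in a known discrete set, they can be recovered exactly from noisy residuals.

### A. Adapt-Round-Project Strategy

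Each agent draws one noise vector $n_k$, independently of the other agents, the tasks and the data. Let $n=\operatorname{col}\{n_k\}$. For each row $q$, let $\mathcal S_q\subset\mathbb R$ be a public set that contains all possible values of $a_q^{\mathsf T}n$. We require distinct points of $\mathcal S_q$ to be at least $g$ apart, for some $g\in(0,1]$. Such sets exist whenever the $n_k$ have finite support.

Agent $k$ also keeps a local least-squares estimate. With $\widehat R_k(i)=\sum_{j\le i}u_k(j)u_k^{\mathsf T}(j)$, let

$$\phi_k(i)=\widehat R_k^{-1}(i)\sum_{j\le i}u_k(j)d_k(j)\quad\text{if }\widehat R_k(i)\succeq I,$$

and $\phi_k(i)=0$ otherwise. During a warm-up period $i\le i_0$, its estimate is $w_k(i)=\phi_k(i)$. Nothing is sent before time $i_0$. The adapt-round-project (ARP) strategy runs step 1 for $i\ge i_0$ and steps 2–4 for $i>i_0$.

1. *Rounding.* At the pilot instants $i_0,2i_0,4i_0,\dots$, agent $k$ broadcasts $\phi_k(i)+n_k$. Every agent that takes part in row $q$ sets $\hat s_q(i)$ to the point of $\mathcal S_q$ nearest to $a_q^{\mathsf T}(\phi(i)+n)+b_q$, with ties broken downward. At other instants, $\hat s_q(i)=\hat s_q(i-1)$.

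2. *Adaptation.* All agents use either the least mean squares (LMS) rule
$$\psi_k(i)=w_k(i-1)+\mu_ku_k(i)\big(d_k(i)-u_k^{\mathsf T}(i)w_k(i-1)\big) \tag{5}$$
or the least-squares rule
$$\psi_k(i)=w_k(i-1)+\phi_k(i)-\phi_k(i-1). \tag{6}$$

3. *Exchange.* Agent $k$ broadcasts $\psi_k'(i)=\psi_k(i)+n_k$.

4. *Projection.* With a fixed gain matrix $G_k$, agent $k$ computes
$$w_k(i)=\psi_k(i)-G_k\big(\mathcal D_k\psi'(i)+b^{(k)}-\hat s^{(k)}(i)\big), \tag{7}$$
where $\hat s^{(k)}(i)$ collects the $\hat s_q(i)$ for the rows of $\mathcal D_k$.

Each step uses only messages from neighbors. Up to time $i$, the pilots add $O(\log i)$ messages per agent.

### B. Gain Matrices

Let $w^{\rm np}(i)$ be the *non-private* trajectory, obtained from the same data, gains and warm-up with $n=0$ and $\hat s=0$. If $\mathcal D_k$ has full row rank and $\Omega_k\succ0$ is a diagonal weight matrix, one may take $G_k$ to be the $k$th block row of $\Omega_k\mathcal D_k^{\mathsf T}(\mathcal D_k\Omega_k\mathcal D_k^{\mathsf T})^{-1}$. With rule (5), the non-private recursion is then ATP(0) of [1] with constant weights. Theorem 3 gives a choice of gains for rule (6).

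### C. Network Error Dynamics

Let $\widetilde w(i)=w(i)-w^o$, $\widetilde\psi(i)=\psi(i)-w^o$ and $e(i)=\phi(i)-w^o$. When $\widehat R_k(i)\succeq I$, the error $e_k(i)$ equals

$$\hat e_k(i)=\widehat R_k^{-1}(i)\sum_{j\le i}u_k(j)v_k(j).$$

Put $\mathcal M=\operatorname{diag}\{\mu_kI\}$, $\mathcal R(i)=\operatorname{diag}\{u_k(i)u_k^{\mathsf T}(i)\}$ and $\mathcal P=I-\operatorname{col}\{G_k\mathcal D_k\}$. Rules (5) and (6) give, respectively,

$$\widetilde\psi(i)=(I-\mathcal M\mathcal R(i))\widetilde w(i-1)+\mathcal M\operatorname{col}\{u_k(i)v_k(i)\}, \tag{8}$$

$$\widetilde\psi(i)=\widetilde w(i-1)+e(i)-e(i-1). \tag{9}$$

Let $\mathcal G_i$ be the event that $\widehat R_k(i)\succeq I$ for all $k$ and $|a_q^{\mathsf T}\hat e(i)|<g/2$ for all $q$. Let $\mathcal E$ be the intersection of the $\mathcal G_i$ over the pilot instants. These events are determined by $(u,v)$.

**Lemma 1.** *Suppose that Assumption 1 holds and $\mathbb E\|w^o\|^2<\infty$.*

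*(a) For $i>i_0$,*
$$\widetilde w(i)=\mathcal P\widetilde\psi(i)+\zeta(i),\qquad \zeta(i)=\operatorname{col}\{G_k(\hat s^{(k)}(i)-\mathcal D_kn)\}. \tag{10}$$

*(b) On $\mathcal E$, we have $w(i)=w^{\rm np}(i)$ for all $i$. Also on $\mathcal E$, the errors $e(i)$, $i\ge i_0$, and $\widetilde\psi(i)$, $i>i_0$, are functions of $(u,v)$ alone.*

*(c) $\mathbb P(\mathcal E)\to1$ as $i_0\to\infty$, and $\|\zeta(i)\|_{L^2}\to0$ as $i\to\infty$. For Gaussian data,*
$$\mathbb P(\mathcal E^c)\le Ce^{-cg^2i_0},\qquad\|\zeta(i)\|_{L^2}\le Ce^{-cg^2i}, \tag{11}$$
*where $C,c$ do not depend on $g$, $i_0$ or the law of $n$.*

*Proof.* By (2), the term in parentheses in (7) is $\mathcal D_k\widetilde\psi(i)+\mathcal D_kn-\hat s^{(k)}(i)$. This gives (a).

Let $i'\in(i/2,i]$ be the latest pilot instant. The number rounded at time $i'$ is $a_q^{\mathsf T}n+a_q^{\mathsf T}e(i')$, and $a_q^{\mathsf T}n\in\mathcal S_q$. Hence $|\hat s_q(i)-a_q^{\mathsf T}n|\le2|a_q^{\mathsf T}e(i')|$, and the left side vanishes on $\mathcal G_{i'}$. Therefore

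$$\|\zeta(i)\|\le C\|e(i')\|\,\mathbf 1_{\mathcal G_{i'}^c}. \tag{12}$$

On $\mathcal E$ we thus have $\zeta\equiv0$. We also have $e(i)=\hat e(i)$ for all $i\ge i_0$, because $\widehat R_k(i)$ is nondecreasing. Part (b) follows by induction from (8)–(10) and $\widetilde w(i_0)=e(i_0)$.

By the strong law of large numbers, $\widehat R_k(i)/i\to R_{u,k}$ and $\hat e(i)\to0$ almost surely. Hence $\mathbb P(\mathcal E)\to1$. By bounded convergence,

$$\mathbb E\|e_k(i)\|^2=\sigma_{v,k}^2\,\mathbb E\big[\operatorname{Tr}\widehat R_k^{-1}(i);\,\widehat R_k(i)\succeq I\big]+\mathbb E\|w_k^o\|^2\,\mathbb P(\widehat R_k(i)\not\succeq I)\to0,$$

so (12) gives $\|\zeta(i)\|_{L^2}\to0$.

For Gaussian data, Chernoff bounds on the entries show that $\widehat R_k(i)\succeq iR_{u,k}/2$ for all $k$, except with probability $Ce^{-ci}$. Given such regressors, $a_q^{\mathsf T}\hat e(i)$ is centered Gaussian with variance at most $C/i$. Thus $\mathbb P(\mathcal G_i^c)\le Ce^{-cg^2i}$. Summing over the pilots gives the first bound in (11) when $g^2i_0\ge1$, and otherwise that bound is trivial. For the second bound, use

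$$\|e(i)\|\le\|w^o\|+\sum_k\|\hat e_k(i)\|\mathbf 1\{\widehat R_k(i)\succeq I\}.$$

The first term is independent of $\mathcal G_i$, and the sum has a bounded fourth moment. Now apply (12) and the Cauchy–Schwarz inequality. ∎

## IV. Privacy Noise Design

### A. Privacy Noise Distribution

Discrete noise need not hide anything. Suppose that $w_2^o=\sqrt2\,w_1^o$ and $n_1,n_2\in\Delta\mathbb Z$. An eavesdropper learns $w^o+n$ from the pilots, and hence $n_2-\sqrt2\,n_1$. This number determines both noises, and therefore both tasks. The support of the noise must be matched to the directions that are to stay hidden.

For a coalition $\mathcal C$, these directions form the subspace

$$V_{\mathcal C}=\{x\in V: x_{\mathcal C}=0\}.$$

Fix a public $M\times J$ matrix $H$ whose columns include a basis of every $V_{\mathcal C}$. Fix also a *reference noise* $\nu_k$ for each agent, with a symmetric density and a finite covariance. For example, $\nu_k$ may be Gaussian.

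Given $\Delta>0$ and an integer $L\ge1$, agent $k$ independently draws $\nu_k$ and a vector $m_k$ uniform on $\{-L,\dots,L\}^J$. It then sets

$$\gamma_k=\Delta H_km_k,\qquad n_k=\big(\gamma_k+[\nu_k-\gamma_k]_\Delta\big)\,\mathbf 1\{\|\nu_k\|\le L\Delta\}. \tag{13}$$

In words, the agent rounds its reference noise to a privately shifted grid. The law of $n_k$ is symmetric and has finite support. Moreover,

$$\|n_k-\nu_k\|\le\tfrac12\sqrt{M_k}\,\Delta+\|\nu_k\|\mathbf 1\{\|\nu_k\|>L\Delta\}. \tag{14}$$

We compare the adversary with one that gets a single noisy look at each tapped task. With $\mathcal B=\mathcal A\setminus\mathcal C$, define

$$Y^\nu_{\mathcal A,\mathcal C}=(w_{\mathcal C}^o,\;w_{\mathcal B}^o+\nu_{\mathcal B}),\qquad Y^n_{\mathcal A,\mathcal C}=(w_{\mathcal C}^o,\;w_{\mathcal B}^o+n_{\mathcal B}).$$

Let $\mathcal F$ be the class of 1-Lipschitz maps from $\mathbb R^M$ to Euclidean spaces. It contains the maps $w\mapsto w_k$.

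**Lemma 2.** *Suppose that Assumption 2 holds, and let $\epsilon>0$. If $\Delta$ is small enough and $L\Delta$ is large enough, then for all $\mathcal A,\mathcal C$ and all $f\in\mathcal F$,*
$$\operatorname{mmse}(f(w^o)\mid Y^n_{\mathcal A,\mathcal C})\ge\operatorname{mmse}(f(w^o)\mid Y^\nu_{\mathcal A,\mathcal C})-\epsilon.$$

*Proof.* See Section S1. ∎

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. Consider ARP with either adaptation rule, any gains, and the noise (13). Let $\epsilon>0$. If $\Delta$ is small enough, $L\Delta$ is large enough, and $i_0$ is then chosen large enough, the following hold.*

*(a) For all $\mathcal A,\mathcal C$ and all $f\in\mathcal F$,*
$$\operatorname{mmse}(f(w^o)\mid\Phi_{\mathcal A,\mathcal C})\ge\operatorname{mmse}(f(w^o)\mid Y^\nu_{\mathcal A,\mathcal C})-\epsilon.$$

*(b) With probability at least $1-\epsilon$, $w(i)=w^{\rm np}(i)$ at all times $i$.*

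*Proof.* Let $\xi=(u,v,\{\nu_\ell,m_\ell\}_{\ell\in\mathcal C})$. This variable determines $\mathcal E$ and is independent of $(w^o,Y^n_{\mathcal A,\mathcal C})$.

Each message of agent $\ell$ equals $w_\ell^o+n_\ell$ plus either $e_\ell(i)$ or $\widetilde\psi_\ell(i)$. By Lemma 1(b), on $\mathcal E$ the whole of $\Phi_{\mathcal A,\mathcal C}$ is a function of $(Y^n_{\mathcal A,\mathcal C},\xi)$. For each value of $\xi$ in $\mathcal E$, any estimator based on $\Phi_{\mathcal A,\mathcal C}$ is therefore an estimator based on $Y^n_{\mathcal A,\mathcal C}$. Averaging over $\xi$ gives

$$\operatorname{mmse}(f(w^o)\mid\Phi_{\mathcal A,\mathcal C})\ge\mathbb P(\mathcal E)\operatorname{mmse}(f(w^o)\mid Y^n_{\mathcal A,\mathcal C}). \tag{15}$$

The last mmse is at most $\mathbb E\|f(w^o)-f(\mathbb Ew^o)\|^2\le\operatorname{Tr}\mathcal W$. Apply Lemma 2 with $\epsilon/2$. The resulting noise has finite support, which fixes some $g>0$. By Lemma 1(c), for large $i_0$ we have $\mathbb P(\mathcal E^c)\le\epsilon$ and $\mathbb P(\mathcal E^c)\operatorname{Tr}\mathcal W\le\epsilon/2$. This proves (a), and Lemma 1(b) gives (b). ∎

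The proof shows that (a) remains true if the adversary is also given all regressors and measurement noises.

**Corollary 1.** *Under Assumptions 1 and 2, suppose that every positive threshold in (3) is strictly below the ceiling (4). Then, for every $\epsilon>0$, ARP can satisfy all the constraints (3) together with Theorem 1(b).*

*Proof.* Take $\nu_k\sim\mathcal N(0,\sigma^2I)$. Section S1 shows that $\operatorname{mmse}(w_k^o\mid Y^\nu_{\mathcal A,\mathcal C})$ tends to the ceiling as $\sigma\to\infty$. There are finitely many constraints, so Theorem 1 applies with one large $\sigma$. ∎

### B. Privacy Noise Power

We now determine how much noise is needed. Let $S=\operatorname{diag}\{S_k\}\succ0$. We call a strategy *additive with budget $S$* if, from some time on, agent $k$ broadcasts $\psi_k(i)+n_k(i)$ at every instant, and the following hold.

- The noise processes have zero mean, are independent across agents and of $w^o$, and satisfy $\operatorname{Cov}(n_k(i))\preceq S_k$. Their dependence over time is arbitrary.
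- The time averages of $\psi(i)$ converge to $w^o$ in mean square.

The second condition holds for ATP($\delta$) when it is stable, and for ARP under the hypotheses of Theorem 3. Section S2 makes this precise.

Define $\mathcal W_{\mathcal C}=\mathcal W-\mathcal WI_{\mathcal C}^{\mathsf T}(I_{\mathcal C}\mathcal WI_{\mathcal C}^{\mathsf T})^\dagger I_{\mathcal C}\mathcal W$ and

$$\Xi_{k,\mathcal A,\mathcal C}(S)=\operatorname{Tr}\Big[\mathcal W_{\mathcal C}-\mathcal W_{\mathcal C}I_{\mathcal B}^{\mathsf T}\big(I_{\mathcal B}(\mathcal W_{\mathcal C}+S)I_{\mathcal B}^{\mathsf T}\big)^{-1}I_{\mathcal B}\mathcal W_{\mathcal C}\Big]_{k,k}.$$

The subtracted term is zero when the corresponding set is empty. This is the error of the best affine estimate of $w_k^o$ from $Y^\nu_{\mathcal A,\mathcal C}$ when $\operatorname{Cov}(\nu)=S$.

**Theorem 2.** *Suppose that Assumption 1 holds and that $w^o$ is Gaussian.*

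*(a) If every positive threshold satisfies $\delta_{k,\mathcal A,\mathcal C}<\Xi_{k,\mathcal A,\mathcal C}(S)$, then for every $\epsilon>0$ there is an ARP strategy with $\operatorname{Cov}(n_k)\preceq S_k$ that satisfies (3) and Theorem 1(b).*

*(b) If some threshold satisfies $\delta_{k,\mathcal A,\mathcal C}>\Xi_{k,\mathcal A,\mathcal C}(S)$, then no additive strategy with budget $S$ satisfies (3).*

*(c) If the noise of an additive strategy is uncorrelated over time, then $\operatorname{mmse}(w_k^o\mid\Phi_{\{k\},\emptyset})=0$ for every $k$, whatever the budget.*

*Proof.* See Section S2. ∎

*Remark 2:* Let $0<\delta_k<\operatorname{Tr}W_{kk}$, and let $\sigma^2=\operatorname{Tr}(W_{kk}^2)/(\operatorname{Tr}W_{kk}-\delta_k)$ be the steady-state value of (1). With $S_k=\sigma^2I$,

$$\Xi_{k,\{k\},\emptyset}=\operatorname{Tr}W_{kk}-\operatorname{Tr}\big(W_{kk}^2(W_{kk}+\sigma^2I)^{-1}\big)>\delta_k.$$

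A strictly smaller power therefore protects task $k$ against all of agent $k$'s messages. If $W_{kk}=\lambda I$ and $\delta_k=\rho\operatorname{Tr}W_{kk}$, then (1) asks for $\lambda/(1-\rho)$, whereas the exact threshold is $\rho\lambda/(1-\rho)$.

*Remark 3:* For affine estimators, as in [1], Theorem 2 holds for every prior with a finite covariance. Parts (b) and (c) use only affine estimators. For (a), note that on $\mathcal E$ the adversary's information is affine in $Y^n_{\mathcal A,\mathcal C}$ once $\xi$ is fixed. Thus (15) holds with the best affine errors in place of the mmse. The affine error given $Y^n_{\mathcal A,\mathcal C}$ is $\Xi_{k,\mathcal A,\mathcal C}(\operatorname{Cov}(n))$, and $\operatorname{Cov}(n)\to\operatorname{Cov}(\nu)$ by (14).

### C. Integer Constraints

For general real constraints, the sets $\mathcal S_q$ can be very large and the gap $g$ very small. Flow conservation and Kirchhoff's laws have integer coefficients. In that case no shift is needed, and each rounding is to the nearest multiple of $\Delta$.

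**Proposition 1.** *Suppose that $\mathcal D$ has integer entries, that $V=\ker\mathcal D$, and that the tasks and data are Gaussian. Let $\nu_k\sim\mathcal N(0,S_k)$, $n_k=[\nu_k]_\Delta$ and $\mathcal S_q=\Delta\mathbb Z$, with $\Delta\le1$. Then $\mathbb P(\mathcal E^c)\le Ce^{-c\Delta^2i_0}$ and, for all $k,\mathcal A,\mathcal C$,*

$$\operatorname{mmse}(w_k^o\mid\Phi_{\mathcal A,\mathcal C})\ge\Xi_{k,\mathcal A,\mathcal C}(S)-Ce^{-c/\Delta^2}-Ce^{-c\Delta^2i_0},$$

*where $C,c$ do not depend on $\Delta$ or $i_0$. In particular, all error terms can be made smaller than $\epsilon$ with a warm-up of $i_0=O(\log^2(1/\epsilon))$ samples.*

*Proof.* See Section S3. ∎

## V. Performance Analysis

### A. Mean-Square Performance

Theorem 1(b) leaves out an event of small probability. We now show that rounding errors have no lasting effect on the MSD.

Let $A(i)=\mathcal P(I-\mathcal M\mathcal R(i))$. The non-private LMS recursion is *mean-square stable* if, for some $\rho<1$,

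$$\|A(j)\cdots A(1)x\|_{L^2}\le C\rho^j\|x\|\quad\text{for all }x\text{ and }j. \tag{16}$$

Since the tasks are static, any agent can drive its own error to zero by least squares. The sharper test of cooperation is therefore the constant in the $1/i$ decay of the error. Let $K_k=\sigma_{v,k}^2R_{u,k}^{-1}$ and $K=\operatorname{diag}\{K_k\}$. For a basis matrix $U$ of $\ker\mathcal D$, let

$$K^\star=U(U^{\mathsf T}K^{-1}U)^{-1}U^{\mathsf T}.$$

Then $K_k/i$ is the non-cooperative Cramér–Rao bound, and $K^\star/i$ is the centralized bound under (2).

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold. Consider ARP with any noise allowed in Section III-A and any $i_0$.*

*(a) With rule (5) and under (16), $\mathbb E\|w(i)-w^{\rm np}(i)\|^2\to0$. The convergence is geometric for Gaussian data. In particular, ARP has the steady-state MSD of the non-private recursion.*

*(b) Let the data be Gaussian. Use rule (6) with $G_k=\mu K_kI_{\{k\}}\mathcal D_k^{\mathsf T}$, where $0<\mu<2/\lambda_{\max}(\mathcal DK\mathcal D^{\mathsf T})$. Then, for every $k$,*
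$$\lim_{i\to\infty}i\,\mathbb E\|w_k(i)-w_k^o\|^2=\operatorname{Tr}[K^\star]_{k,k}.$$

*Proof.* (a) By (8) and (10),

$$w(i)-w^{\rm np}(i)=\sum_{j=i_0+1}^iA(i)\cdots A(j+1)\zeta(j).$$

The vector $\zeta(j)$ is independent of the later regressors. By (16), the $L^2$ norm of the sum is at most $C\sum_j\rho^{i-j}\|\zeta(j)\|_{L^2}$, and Lemma 1(c) gives the convergence. The same expansion applied to the driving term of (8) shows that $w^{\rm np}(i)-w^o$ is bounded in $L^2$. The difference between the two MSDs therefore tends to zero.

(b) Rows outside $\mathcal D_k$ have a zero $k$th block, and all agents that take part in row $q$ use the same $\hat s_q(i)$. Hence

$$\mathcal P=I-\mu K\mathcal D^{\mathsf T}\mathcal D,\qquad\zeta(i)=\mu K\mathcal D^{\mathsf T}(\hat s(i)-\mathcal Dn).$$

The matrix $K^{-1/2}\mathcal PK^{1/2}$ is symmetric, with eigenvalues in $(-1,1]$. Its eigenspace for the eigenvalue 1 is $K^{-1/2}\ker\mathcal D$. So $\mathcal P^j$ converges geometrically to $\Pi=K^\star K^{-1}$. Since $K^\star\mathcal D^{\mathsf T}=0$, we have $\Pi\zeta(j)=0$. Iterating (9) and (10) now gives

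$$\widetilde w(i)-\Pi e(i)=(\mathcal P^{i-i_0}-\Pi)e(i_0)+\sum_{j=i_0+1}^i\Big[(\mathcal P^{i-j+1}-\Pi)\big(e(j)-e(j-1)\big)+(\mathcal P^{i-j}-\Pi)\zeta(j)\Big]. \tag{17}$$

The mean of the inverse Wishart law gives $\mathbb E\hat e_k(j)\hat e_k^{\mathsf T}(j)=K_k/(j-M_k-1)$ for $j>M_k+1$. Given the regressors, the covariance of $\hat e_k(j)$ and its cross-covariance with $\hat e_k(j-1)$ both equal $\sigma_{v,k}^2\widehat R_k^{-1}(j)$. Thus, for large $j$,

$$\mathbb E\|\hat e_k(j)-\hat e_k(j-1)\|^2=\operatorname{Tr}(K_k)\Big(\frac1{j-M_k-2}-\frac1{j-M_k-1}\Big)=O(j^{-2}).$$

Next, $e_k(j)-\hat e_k(j)=-(w_k^o+\hat e_k(j))\mathbf 1\{\widehat R_k(j)\not\succeq I\}$. This is exponentially small in $L^2$. Indeed, the event has exponentially small probability and is independent of $w^o$, and $\hat e_k(j)$ has a bounded fourth moment for $j\ge M_k+4$.

Together with (11), these bounds show that (17) is $O(1/i)$ in $L^2$. The vectors $\hat e_k(i)$ are independent and centered. Hence $i\,\mathbb E\widetilde w(i)\widetilde w^{\mathsf T}(i)\to\Pi K\Pi^{\mathsf T}=K^\star$. ∎

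### B. Limits of Privacy-Preserving Performance

ARP keeps the adversary's estimation error large, but it does reveal fine information. In Proposition 1, for example, an eavesdropper eventually learns $w^o$ modulo $\Delta$. We show that some leakage of this kind is unavoidable.

A *keyless strategy* is any protocol of the following form. Each agent holds a private random variable, independent of those of the other agents, the tasks and the data. At each instant, finitely many real vectors are broadcast in a fixed order. Each is a measurable function of the sender's private variable, its data so far, and all earlier messages. The estimate $w_k(i)$ is a function of the same kind. Let $T$ be the complete sequence of messages.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold and that the data are Gaussian.*

*(a) If $V=\ker\mathcal D$, then every estimator $w_k(i)$ based on the data of all agents up to time $i$ satisfies*
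$$\liminf_{i\to\infty}i\,\mathbb E\|w_k(i)-w_k^o\|^2\ge\operatorname{Tr}[K^\star]_{k,k}.$$

*(b) Consider a keyless strategy for which the law of $(w^o,T)$ is absolutely continuous with respect to the product of its marginals. This holds, in particular, if the mutual information $I(w^o;T)$ is finite. Then every agent with $W_{kk}\succ0$ satisfies*
$$\liminf_{i\to\infty}i\,\mathbb E\|w_k(i)-w_k^o\|^2\ge\operatorname{Tr}K_k.$$

*Proof.* See Section S4. ∎

Part (a) is a Bayesian form of the classical local asymptotic bound [18, Ch. 8]. It shows that Theorem 3(b) is optimal. The bound in (b) is the error that agent $k$ attains alone.

*Remark 4:* Gaussian noise cannot replace (13) in a linear strategy, however it is correlated over time. Suppose that the tasks and private variables are Gaussian and that, given the regressors, the messages are affine in the measurements and private variables. The posterior of $w^o$ given $T$ and the regressors is then Gaussian. If it is almost surely nondegenerate on $\mathbb Ew^o+V$, the posterior given $T$ has a density, and (b) applies. Such a strategy therefore either gains nothing asymptotically, or with positive probability reveals a nonconstant linear function of the tasks exactly to an eavesdropper who knows the regressors.

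## VI. An Example

Consider a circuit with $p\ge3$ nodes and a branch between each pair. One agent estimates each branch voltage, so $N=p(p-1)/2$. Kirchhoff's voltage law on the triangles gives integer constraints, with $\dim\ker\mathcal D=p-1$. Let $\Pi_V$ be the orthogonal projector onto $V=\ker\mathcal D$. Take Gaussian data with $K_k=\kappa$, Gaussian tasks with $\mathcal W=\lambda\Pi_V$, and $S=\sigma^2I$. Let every agent be tapped.

Here $\mathcal W_{\mathcal C}$ is $\lambda$ times the orthogonal projector onto $V_{\mathcal C}$. It follows that

$$\Xi_{k,\mathcal A,\mathcal C}(S)=\frac{\sigma^2}{\lambda+\sigma^2}\operatorname{mmse}(w_k^o\mid w_{\mathcal C}^o).$$

The ceiling on the right is positive unless the coalition's branches contain a path between the ends of branch $k$. Any power $\sigma^2>\rho\lambda/(1-\rho)$ therefore preserves a fraction $\rho$ of the ceiling, for every agent, against every coalition, and for all time.

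By symmetry, $[K^\star]_{k,k}=2\kappa/p$. The error of each agent under Theorem 3(b) is asymptotic to $2\kappa/(pi)$, whatever the value of $\rho<1$. Every keyless strategy with finite mutual information leakage is asymptotically worse by a factor of at least $p/2$. A stable ATP($\delta$) strategy has zero lifetime privacy.

## VII. Conclusion

For static, linearly related tasks, mean-square inference privacy need not cost asymptotic accuracy. A discrete noise vector drawn once by each agent protects the tasks against the full message history and all coalitions, and rounding removes its effect on the projections. We found the exact noise threshold for Gaussian tasks, attained the centralized Cramér–Rao bound, and showed that finite information leakage rules out any asymptotic gain from keyless cooperation.

The price is a warm-up period. We bounded it polylogarithmically for Gaussian models with integer constraints. For general real constraints we proved that it is finite, but it may be long and the rounding may be expensive. Efficient designs for that case, and extensions to drifting tasks and noisy links, remain open.

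## References

[1] C. Wang, W. P. Tay, Y. Wei, and Y. Wang, "Privacy-preserving distributed projection LMS for linear multitask networks," *IEEE Trans. Signal Process.*, vol. 69, 2021; arXiv:2010.05527.

[2] R. Nassif, C. Richard, A. Ferrari, and A. H. Sayed, "Diffusion LMS for multitask problems with local linear equality constraints," *IEEE Trans. Signal Process.*, vol. 65, 2017.

[3] Y. Mo and R. M. Murray, "Privacy preserving average consensus," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[4] E. Nozari, P. Tallapragada, and J. Cortés, "Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design," *Automatica*, vol. 81, 2017.

[5] S. Vlaski and A. H. Sayed, "Graph-homomorphic perturbations for private decentralized learning," arXiv:2010.12288.

[6] E. Rizk, S. Vlaski, and A. H. Sayed, "Enforcing privacy in distributed learning with performance guarantees," arXiv:2301.06412.

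[7] Y. Allouah, A. Koloskova, A. El Firdoussi, M. Jaggi, and R. Guerraoui, "The privacy power of correlated noise in decentralized learning," arXiv:2405.01031.

[8] A. Rodio, Z. Chen, and E. G. Larsson, "Optimizing privacy-utility trade-off in decentralized learning with generalized correlated noise," arXiv:2501.14644.

[9] M. Maithripala and Z. Lin, "Privacy-preserving dynamic average consensus by masking reference signals," arXiv:2602.05803.

[10] F. Farokhi and H. Sandberg, "Ensuring privacy with constrained additive noise by minimizing Fisher information," arXiv:1808.09565.

[11] L. Liu, Y. Kawano, and M. Cao, "Design of privacy-preserving estimators under prior information exposure," arXiv:2610.16556.

[12] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[13] R. Zamir, S. Shamai, and U. Erez, "Nested linear/lattice codes for structured multiterminal binning," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

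[14] C. Ling, L. Luzzi, and M. R. Bloch, "Secret key generation from Gaussian sources using lattice hashing," arXiv:1306.5299.

[15] A. S. Motahari, S. Oveis-Gharan, M. A. Maddah-Ali, and A. K. Khandani, "Real interference alignment: Exploiting the potential of single antenna systems," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] S. S. Kia, B. Van Scoy, J. Cortés, R. A. Freeman, K. M. Lynch, and S. Martínez, "Tutorial on dynamic average consensus: The problem, its applications, and the algorithms," *IEEE Control Syst. Mag.*, vol. 39, 2019.

[17] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, vol. 68, 2004.

[18] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge University Press, 1998.

---

# Supplementary Material

## S1. Proofs of Lemma 2 and Corollary 1

We begin with a continuity property of the mmse.

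**Lemma S1.** *Let $F$ be square integrable, and let $\|\bar F\|\le R$. Let $X'$ be a function of $Y$ and of a variable independent of $(\bar F,Y)$. If $d_{\rm TV}\big((\bar F,X),(\bar F,X')\big)\le\eta$, then*

$$\sqrt{\operatorname{mmse}(F\mid Y)}\le\sqrt{\operatorname{mmse}(F\mid X)}+2\|F-\bar F\|_{L^2}+2R\sqrt\eta.$$

*Proof.* Write $\mathbb E[\bar F\mid X]=\varphi(X)$ with $\|\varphi\|\le R$ everywhere. The squared error of $\varphi$ lies in $[0,4R^2]$, so

$$\operatorname{mmse}(\bar F\mid Y)\le\mathbb E\|\bar F-\varphi(X')\|^2\le\operatorname{mmse}(\bar F\mid X)+4R^2\eta.$$

The square root of an mmse is a distance to a subspace of $L^2$. It therefore changes by at most $\|F-\bar F\|_{L^2}$ when $\bar F$ is replaced by $F$. ∎

*Proof of Lemma 2.* There are finitely many pairs $(\mathcal A,\mathcal C)$, so we fix one. Write $Y=Y^\nu_{\mathcal A,\mathcal C}$, $Y^n=Y^n_{\mathcal A,\mathcal C}$ and $r=\dim V_{\mathcal C}$. If $r=0$, then $w_{\mathcal C}^o$ determines $w^o$ and both errors vanish. Assume that $r\ge1$.

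*Step 1: Coordinates.* Let $B=HZ$ be the basis matrix of $V_{\mathcal C}$ contained in $H$, where $Z$ selects $r$ columns. Write

$$w^o=\alpha+Bx,\qquad x\in\mathbb R^r, \tag{18}$$

where $\alpha-\mathbb Ew^o$ lies in the orthogonal complement of $V_{\mathcal C}$ in $V$. The map $I_{\mathcal C}$ is injective on this complement and vanishes on $V_{\mathcal C}$. Hence $\alpha$ and $w^o_{\mathcal C}$ determine each other.

By Assumption 2, $(\alpha,x)$ has a joint density. Given this pair, $w_{\mathcal B}^o+\nu_{\mathcal B}$ has a density. Thus $x$ has a conditional density $p_Y$ given $Y$. Decompose

$$x=\Delta z+t,\qquad z\in\mathbb Z^r,\quad t\in[0,\Delta)^r.$$

*Step 2: Reduction to the shifts.* For $\ell\in\mathcal B$, put $o_\ell=B_\ell x+\gamma_\ell$, so that $w_\ell^o+\gamma_\ell=\alpha_\ell+o_\ell$. If $\|\nu_\ell\|\le L\Delta$, then (13) gives

$$w_\ell^o+n_\ell=(\alpha_\ell+o_\ell)+\big[(w_\ell^o+\nu_\ell)-(\alpha_\ell+o_\ell)\big]_\Delta.$$

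Hence $Y^n=\Psi(Y,o)$ for a fixed function $\Psi$, except on an event of probability at most $\eta_0=\sum_\ell\mathbb P(\|\nu_\ell\|>L\Delta)$.

*Step 3: The shifts absorb the integer part.* We have

$$o_\ell=B_\ell t+\Delta H_\ell(m_\ell+Zz).$$

The $m_\ell$ are independent of each other and of $(Y,x)$. Translating the uniform law on $\{-L,\dots,L\}^J$ by the integer vector $Zz$ changes it by at most $\|z\|_1/(2L+1)$ in total variation. With $o_\ell^*=B_\ell t+\Delta H_\ell m_\ell$, it follows that

$$d_{\rm TV}\big((Y,z,o),(Y,z,o^*)\big)\le\eta_1=\frac{N(\mathbb E\|x\|_1+r\Delta)}{2L\Delta}.$$

*Step 4: The fractional part is nearly independent.* Let $t'$ be uniform on $[0,\Delta)^r$ and independent of everything else. Given $Y$, the density $p_{Y,\Delta}$ of $\Delta z+t'$ is obtained by averaging $p_Y$ over each grid cube. Thus

$$d_{\rm TV}\big((Y,z,t),(Y,z,t')\big)=\eta_2=\tfrac12\mathbb E\|p_Y-p_{Y,\Delta}\|_{L^1}.$$

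Cube averages of an integrable function converge to it in $L^1$. By bounded convergence, $\eta_2\to0$ as $\Delta\to0$.

Let $o'_\ell=B_\ell t'+\Delta H_\ell m_\ell$. Then $o'$ is independent of $(Y,z)$, and Steps 2–4 give

$$d_{\rm TV}\big((Y,z,Y^n),(Y,z,\Psi(Y,o'))\big)\le\eta=\eta_0+\eta_1+\eta_2. \tag{19}$$

*Step 5: Estimation error.* Let $f\in\mathcal F$. We may assume that $f(\mathbb Ew^o)=0$. Put $F=f(w^o)$, and let $\bar F$ be the projection of $f(\alpha+\Delta Bz)$ onto the centered ball of radius $R$. Then $\bar F$ is a function of $(Y,z)$. Since both $f$ and the projection are 1-Lipschitz,

$$\|F-\bar F\|_{L^2}\le\beta=\|B\|\sqrt r\,\Delta+\big\|(\|w^o-\mathbb Ew^o\|-R)_+\big\|_{L^2}.$$

By (19) and Lemma S1,

$$\sqrt{\operatorname{mmse}(F\mid Y)}\le\sqrt{\operatorname{mmse}(F\mid Y^n)}+2\beta+2R\sqrt\eta.$$

Both square roots are at most $\sqrt{\operatorname{Tr}\mathcal W}$, and $\beta,\eta$ do not depend on $f$. Choose $R$ large, and then $\Delta$ small and $L\Delta$ large. This proves the lemma. ∎

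*The limit used in Corollary 1.* For $\nu\sim\mathcal N(0,\sigma^2I)$,

$$d_{\rm TV}\big((w^o,w^o+\nu),(w^o,\nu)\big)\le\mathbb E\|w^o\|/\sigma.$$

Apply Lemma S1 with $F=w_k^o$, with $\bar F$ its projection onto the ball of radius $R$, and with $Y=w_{\mathcal C}^o$, $X=Y^\nu_{\mathcal A,\mathcal C}$ and $X'=(w_{\mathcal C}^o,\nu_{\mathcal B})$. Let $\sigma\to\infty$ and then $R\to\infty$. The lower limit of $\operatorname{mmse}(w_k^o\mid Y^\nu_{\mathcal A,\mathcal C})$ is then at least the ceiling (4), which this error cannot exceed. ∎

## S2. Proof of Theorem 2

(a) The function $\Xi$ is continuous on positive definite budgets. The strict inequalities therefore persist for $S'=(1-\beta)S$ with some small $\beta>0$. Take $\nu\sim\mathcal N(0,S')$. By joint Gaussianity,

$$\operatorname{mmse}(w_k^o\mid Y^\nu_{\mathcal A,\mathcal C})=\Xi_{k,\mathcal A,\mathcal C}(S').$$

By (14), $\operatorname{Cov}(n_k)\to S_k'\prec S_k$ as $\Delta\to0$ and $L\Delta\to\infty$. Apply Theorem 1 with a tolerance below $\epsilon$ and below the slack in each of the finitely many strict inequalities.

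(b) Let $\bar n(i)$ be the time average of the noise. Its covariance is block diagonal by independence. It is at most $S$, by convexity of $y\mapsto(a^{\mathsf T}y)^2$ for each $a$. The time average of the messages is $w^o+\bar n(i)$ plus a term that vanishes in $L^2$.

Let $\lambda_0+\Lambda_1w_{\mathcal C}^o+\Lambda_2(w_{\mathcal B}^o+\nu_{\mathcal B})$ be the best affine estimate of $w_k^o$ when $\operatorname{Cov}(\nu)=S$. With $\bar n(i)$ in place of $\nu$, its error is

$$\mathbb E\|w_k^o-\lambda_0-\Lambda_1w_{\mathcal C}^o-\Lambda_2w_{\mathcal B}^o\|^2+\operatorname{Tr}\big(\Lambda_2\operatorname{Cov}(\bar n_{\mathcal B}(i))\Lambda_2^{\mathsf T}\big)\le\Xi_{k,\mathcal A,\mathcal C}(S).$$

The adversary can apply this estimator to the averaged messages. Letting $i\to\infty$ gives $\operatorname{mmse}(w_k^o\mid\Phi_{\mathcal A,\mathcal C})\le\Xi_{k,\mathcal A,\mathcal C}(S)$.

(c) Here $\mathbb E\|\bar n_k(i)\|^2=O(1/i)$. The averaged messages of agent $k$ thus converge to $w_k^o$ in $L^2$. ∎

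*The averaging condition.* The error recursion of ATP($\delta$) [1, Lemma 1] gives

$$\mathbb E[\widetilde\psi(i+1)\mid\widetilde\psi(j),\,j\le i]=(I-\mathcal M\,\mathbb E\mathcal R(1))\,\mathcal P(i)\,\widetilde\psi(i),$$

where $\mathcal P(i)$ is its deterministic combination matrix. By *stable* we mean that $\widetilde\psi(i)$ is bounded in $L^2$ and that every product of $j$ consecutive matrices of this recursion has norm at most $C\rho^j$, with $\rho<1$. Then $|\mathbb E\widetilde\psi^{\mathsf T}(i)\widetilde\psi(j)|\le C\rho^{|i-j|}$, so the time averages of $\widetilde\psi$ vanish in $L^2$.

Under (16), the same argument applies to the non-private LMS recursion, by Jensen's inequality. Theorem 3(a) and (8) transfer the conclusion to ARP. In the setting of Theorem 3(b), $\widetilde\psi(i)$ itself vanishes in $L^2$.

## S3. Proof of Proposition 1

Since $\mathcal D$ has integer entries, $a_q^{\mathsf T}n\in\Delta\mathbb Z$. Lemma 1 applies with $g=\Delta$ and gives the bound on $\mathbb P(\mathcal E^c)$. The derivation of (15) is unchanged, so it remains to compare $Y^n$ with $Y=Y^\nu$. As before, we may assume that $r=\dim V_{\mathcal C}\ge1$.

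The subspace $V_{\mathcal C}$ is defined by integer equations, so it has an integer basis matrix $B$. Use this basis in (18), and write $x=\Delta z+t$ as before. Then $w_\ell^o-\alpha_\ell-B_\ell t=\Delta B_\ell z$ lies on the grid. Hence, almost surely,

$$w_\ell^o+n_\ell=\alpha_\ell+B_\ell t+[w_\ell^o+\nu_\ell-\alpha_\ell-B_\ell t]_\Delta.$$

Thus $Y^n$ is a function of $(Y,t)$, and

$$\operatorname{mmse}(w_k^o\mid Y^n)\ge\Xi_{k,\mathcal A,\mathcal C}(S)-\mathbb E\big\|B_k(\mathbb E[x\mid Y,t]-\mathbb E[x\mid Y])\big\|^2. \tag{20}$$

Given $Y$, the vector $x$ is $\mathcal N(\bar x,\Sigma)$. The matrix $\Sigma$ is nonrandom, and it is positive definite by Step 1 of Section S1. The conditional density of $t$ is $\vartheta(t)=\sum_{z\in\mathbb Z^r}p_Y(t+\Delta z)$. Since $\nabla p_Y(x)=-\Sigma^{-1}(x-\bar x)p_Y(x)$,

$$\mathbb E[x\mid Y,t]-\bar x=-\Sigma\,\nabla\vartheta(t)/\vartheta(t).$$

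Poisson summation gives

$$\Delta^r\vartheta(t)=\sum_{j\in\mathbb Z^r}e^{-2\pi^2j^{\mathsf T}\Sigma j/\Delta^2}\cos\big(2\pi j^{\mathsf T}(t-\bar x)/\Delta\big).$$

For small $\Delta$, we therefore have $\Delta^r\vartheta\ge1/2$ and $\Delta^r\|\nabla\vartheta\|\le Ce^{-c/\Delta^2}$, uniformly in $t$ and $\bar x$. The last term of (20) is at most $Ce^{-c/\Delta^2}$, and enlarging $C$ covers all $\Delta\le1$. Combining this with (15) proves the bound. For the final claim, take $\Delta^{-2}$ and $\Delta^2i_0$ to be large multiples of $\log(1/\epsilon)$. ∎

## S4. Proof of Theorem 4

Let $\ell_R(x)=\min(\|x\|^2,R)$. We use Anderson's lemma [18, Lemma 8.5] in the following form: if $X$ is a centered Gaussian vector, then $\mathbb E\ell_R(X+a)\ge\mathbb E\ell_R(X)$ for every fixed $a$.

*Step 1: Localization.* Let $\pi$ be the prior density, and let $U$ be a matrix with columns in $V$. Draw $\omega\sim\pi$ and $\theta\sim\mathcal N(0,\tau I)$ independently, and put $\omega'=\omega+U\theta/\sqrt i$. Translation is continuous in $L^1$, so the law of $\omega'$ tends to the prior in total variation. Since $\ell_R$ is bounded,

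$$i\,\mathbb E\|w_k(i)-w_k^o\|^2\ge\mathbb E'\,\ell_R\big(\sqrt i\,(w_k(i)-\omega_k)-U_k\theta\big)-o(1), \tag{21}$$

where under $\mathbb E'$ the data are generated with tasks $\omega'$.

*Step 2: Proof of (a).* Let $U$ be a basis matrix of $V$. Given $\omega$ and all data up to time $i$, the vector $\theta$ is Gaussian with covariance

$$\Big(\tau^{-1}I+U^{\mathsf T}\operatorname{diag}\{\widehat R_j(i)/(i\sigma_{v,j}^2)\}\,U\Big)^{-1}.$$

This converges almost surely to $\Sigma_\tau=(\tau^{-1}I+U^{\mathsf T}K^{-1}U)^{-1}$. By Anderson's lemma and bounded convergence, the lower limit of (21) is at least $\mathbb E\ell_R(X)$, where $X\sim\mathcal N(0,U_k\Sigma_\tau U_k^{\mathsf T})$. Letting $R\to\infty$ and then $\tau\to\infty$ proves (a).

*Step 3: What agent $k$ can learn about the others.* For any fixed $\omega\in\mathbb R^M$, feasible or not, run the strategy on data generated with tasks $\omega$. Let $X$ consist of agent $k$'s private variable and its data up to time $i$. Let $X'$ be the same collection for all other agents, and let $T(i)$ be the messages up to time $i$. Denote the laws of $T$, $T(i)$ and $(X,T(i))$ by $P_\omega$, $P_\omega^i$ and $Q_\omega^i$.

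Given $\omega'\in\mathbb R^M$, let $\omega''$ agree with $\omega'$ in block $k$ and with $\omega$ elsewhere. We claim that

$$d_{\rm TV}(Q_{\omega'}^i,Q_{\omega''}^i)\le2\sqrt{d_{\rm TV}(P_\omega,P_{\omega'})}. \tag{22}$$

This is a version of the Pythagorean lemma of [17], and we prove it for real-valued messages.

Under $\omega$, the variables $X$ and $X'$ are independent. Each message is a function of the earlier messages and of only one of $X,X'$. By induction on the messages, $X$ and $X'$ are conditionally independent given $T(i)$.

Because the measurement noise is Gaussian, changing the tasks from $\omega$ to $\omega'$ multiplies the law of $(X,X')$ by a likelihood ratio $\Lambda_1(X)\Lambda_2(X')$, where each factor has mean one. Put $\lambda_j=\mathbb E_\omega[\Lambda_j\mid T(i)]$. Conditional independence gives

$$\frac{dP_{\omega'}^i}{dP_\omega^i}=\lambda_1\lambda_2,\qquad\frac{dQ_{\omega'}^i}{dQ_\omega^i}=\Lambda_1\lambda_2,\qquad\frac{dQ_{\omega''}^i}{dQ_\omega^i}=\Lambda_1.$$

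Let $\mathsf h^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathsf h^2\le d_{\rm TV}\le\sqrt2\,\mathsf h$. We have $2\sqrt{\lambda_1\lambda_2}\le(1+\lambda_1)\sqrt{\lambda_2}$ and $\mathbb E_\omega\sqrt{\lambda_2}\le1$. Hence

$$\mathsf h^2(Q_{\omega'}^i,Q_{\omega''}^i)=1-\mathbb E_\omega\big[\lambda_1\sqrt{\lambda_2}\big]\le2-2\,\mathbb E_\omega\sqrt{\lambda_1\lambda_2}=2\,\mathsf h^2(P_\omega^i,P_{\omega'}^i).$$

Since $T(i)$ is a function of $T$, (22) follows.

*Step 4: Continuity of the message law.* Let $\bar P$ be the marginal law of $T$. By hypothesis, $(w^o,T)$ has a density $F(\omega,t)$ with respect to the product of Lebesgue measure on $\mathbb Ew^o+V$ and $\bar P$. Thus $\pi(\omega)P_\omega(dt)=F(\omega,t)\bar P(dt)$ for almost every $\omega$. For $h\in V$, the triangle inequality gives

$$2\int\pi(\omega)\,d_{\rm TV}(P_\omega,P_{\omega+h})\,d\omega\le\iint|F(\omega+h,t)-F(\omega,t)|\,d\omega\,\bar P(dt)+\int|\pi(\omega+h)-\pi(\omega)|\,d\omega.$$

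Both terms on the right vanish as $h\to0$, by continuity of translation in $L^1$ and dominated convergence.

*Step 5: Proof of (b).* In Step 1, take $U=\mathcal WI_{\{k\}}^{\mathsf T}W_{kk}^{-1}$. Its columns lie in $V$, and $U_k=I$. By (22), Step 4, bounded convergence over $\theta$ and Jensen's inequality,

$$\mathbb E\,d_{\rm TV}(Q_{\omega'}^i,Q_{\omega''}^i)\to0.$$

The estimate $w_k(i)$ is a function of $(X,T(i))$. At the cost of another $o(1)$, we may therefore evaluate the right side of (21) with data generated from $\omega''$.

In that experiment, only the data of agent $k$ depend on $\theta$. Given $(\omega,X,X')$, the vector $\theta$ is Gaussian with covariance

$$\big(\tau^{-1}I+\widehat R_k(i)/(i\sigma_{v,k}^2)\big)^{-1},$$

which converges almost surely to $(\tau^{-1}I+K_k^{-1})^{-1}$. Apply Anderson's lemma as in Step 2, and let $i$, $R$ and $\tau$ tend to infinity in that order. The resulting lower bound is $\operatorname{Tr}K_k$. ∎
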